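# Rank in BiMuon: A Sharp Exponent for Geometry-Aware Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For single-level problems, Muon has a sample complexity independent of the matrix dimensions, provided that smoothness and noise are measured in spectral geometry. However, the guarantee for its bilevel extension, BiMuon (Qin et al., 2026), is $\widetilde O(r^2\epsilon^{-4})$ for matrices of rank at most $r$. We determine how much of this rank factor spectral assumptions can remove. If the lower-level (LL) problem has spectral condition number $\kappa$, the minimax complexity of nuclear-norm $\epsilon$-stationarity is $\widetilde\Theta(r^{4\gamma(\kappa)}\epsilon^{-4})$, where $\gamma(\kappa)=0$ for $\kappa\le2$ and

$$
\gamma(\kappa)=\frac12-\inf_{s>0}\frac1{2s}\operatorname{arsinh}\frac{\cosh s}{\sqrt{\kappa-1}}>0\qquad\text{for }\kappa>2. \tag{1}
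$$

A rank-free guarantee exists if and only if $\kappa<2$, and the exponent $4\gamma(\kappa)$ tends to $2$ as $\kappa$ grows. The lower bound holds for all randomized algorithms, even when the LL objective is a known quadratic and the upper-level (UL) loss has rank-one stochastic gradients. A retuned BiMuon attains it up to logarithms, also for nonquadratic LL objectives. Both bounds rest on a sharp estimate for the inverse of a positive definite matrix with bounded row sums.

## 1 Introduction

**1) Background and Motivation.** Muon (Jordan et al., 2024) replaces a gradient matrix by its polar factor. Suppose that a loss is smooth in the spectral norm and that its gradient noise obeys a suitable covariance bound. Muon then reaches nuclear-norm accuracy $\epsilon$ with $O(\epsilon^{-4})$ samples, whatever the size of the matrices (Tao et al., 2026).

Qin et al. (2026) brought this update to bilevel optimization (BLO). They show that LL curvature can unbalance the singular values of the hypergradient, and that their BiMuon method retains the single-level dependence on $\epsilon$. Their LL tracking bound, however, grows with the rank of the update. Their final constant is of order $\sqrt r$ at the best stepsize scale, which gives $\widetilde O(r^2\epsilon^{-4})$ samples.

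Their assumptions are stated in the Frobenius norm, so the rank factor could be an artifact of that choice. Their quadratic example suggests as much: its LL Hessian acts by left multiplication, so the LL solution is Lipschitz in the spectral norm with a rank-free constant. This leads to the following question.

> **(Q): If both levels are regular in spectral geometry, does bilevel optimization inherit the rank-free complexity of Muon? If not, what is the optimal dependence on the rank?**

**2) Technical Challenges and Major Contributions.** Regularity assumptions control the LL Hessian, whereas the hypergradient contains its inverse. Strong convexity bounds this inverse in the Frobenius norm only, which leaves a gap of $\sqrt r$. Moreover, even a sharp spectral-norm bound does not give the optimal complexity directly, because the inverse appears three times in the usual smoothness estimate. We address both difficulties by finding the range of Schatten norms in which the inverse stays bounded. We make three contributions.

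- We determine the worst-case spectral-norm sensitivity of the LL solution up to constants. It is bounded for $\kappa<2$, of order $\log r/\log\log r$ at $\kappa=2$, and of order $r^{\gamma(\kappa)}$ for $\kappa>2$.

- We prove that every randomized algorithm needs $\Omega(r^{2\gamma}\epsilon^{-2}+\sigma^2r^{4\gamma}\epsilon^{-4})$ oracle calls, where $\sigma$ is the noise level. Each level of the hard instance has rank-free complexity on its own. The same bound holds for blockwise methods, with the number of blocks in place of $r$.

- We prove an LL tracking bound in Schatten norms and use it to show that exact-polar BiMuon matches the lower bound, up to logarithms, for every fixed $\kappa$.

## 2 Related Work

Two lines of work are closest to this paper.

**1) Complexity of Muon and of Bilevel Optimization.** Tao et al. (2026) give tight dimension-free bounds for single-level Muon under a matrix covariance condition. Under weaker moment conditions, Zhang and Lin (2026) and Hübler et al. (2026) prove rank-dependent lower bounds. There the rank factor comes from averaging noise in the nuclear norm, an effect that our noise assumption excludes.

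In Euclidean BLO, Chen et al. (2026) and Gu et al. (2026) prove lower bounds in terms of the condition number and the accuracy. Amplifying a single-level hard instance through a linear LL solution is a known device in this literature (see, e.g., Zhou and Niu, 2026). We apply it to the instance of Arjevani et al. (2023). Euclidean amplification is at most the condition number, whereas ours is unbounded at a fixed condition number.

**2) Inversion in Non-Euclidean Norms.** For $\kappa<2$, our upper bound on the inverse reduces to the diagonal-dominance bound of Varah (1975). Nikolski (1999) studied thresholds for norm-controlled inversion in convolution algebras. Tessera (2009) exhibited an infinite matrix with bounded row and column sums that is invertible on $\ell^2$ but not on $\ell^\infty$. This is the qualitative precursor of Theorem 1.

Our construction exploits the gap between degree and spectral radius on trees (Kesten, 1959). Our upper bound adapts the pairwise comparison of $L^p$ and $L^2$ forms used for Markov semigroups (Liskevich and Perelmuter, 1995). To our knowledge, the exponent (1), the growth at $\kappa=2$, and the consequences for optimization are new.

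## 3 Problem Statement and Preliminaries

We write $|y|_p$ for vector norms and $\|Z\|_p$ for Schatten norms, so that $p=1,2,\infty$ give $\|Z\|_*$, $\|Z\|_F$, and $\|Z\|_{\rm op}$. The conjugate exponent of $p$ is $p'$. For a square matrix $A$, let $\|A\|_{\rm row}=\max_i\sum_j|A_{ij}|$. For a linear map $\mathcal T$ between matrix spaces, let

$$
\|\mathcal T\|_{\rm sp}=\max\{\|\mathcal T\|_{\infty\to\infty},\|\mathcal T\|_{1\to1}\}.
$$

### 3.1 The BLO Problem and the BiMuon Algorithm

**1) Problem Statement.** The variables $X$ and $Y$ range over two spaces of real matrices, each with at most $r$ rows or at most $r$ columns. We consider

$$
\min_X\ \Phi(X):=f(X,Y^\star(X)),\qquad Y^\star(X)=\arg\min_Y g(X,Y).
$$

Set $\mathcal H=\nabla^2_{YY}g$ and $\mathcal K=\nabla^2_{XY}g$. Implicit differentiation gives $\nabla\Phi(X)=\Psi(X,Y^\star(X))$, where

$$
\Psi=\nabla_Xf-\mathcal K\mathcal H^{-1}\nabla_Yf.
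$$

An output $\widehat X$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\widehat X)\|_*\le\epsilon$.

**2) Exact-Polar BiMuon.** A hat on a derivative denotes an average of $B$ fresh samples. The two partial gradients of $f$ may share a batch. Starting from $M_{-1}=0$ and $Y_{-1}^D=Y_0$, iteration $k=0,\dots,T-1$ of the method of Qin et al. (2026) has three steps.

1. From $Y_{k-1}^D$, take $D\ge1$ steps $Y\leftarrow Y-\alpha\widehat\nabla_Yg(X_k,Y)$ to obtain $Y_k^D$.
2. At $(X_k,Y_k^D)$, set $u_0=\widehat\nabla_Yf$, $u_{i+1}=u_i-\eta\widehat{\mathcal H}_iu_i$, and $G_k=\widehat\nabla_Xf-\widehat{\mathcal K}\big[\eta\sum_{i=0}^Qu_i\big]$.
3. Set $M_k=\theta M_{k-1}+(1-\theta)G_k$ and $X_{k+1}=X_k-\beta\operatorname{polar}(M_k)$.

Here $\operatorname{polar}(U\Sigma V^\top)=UV^\top$ for a compact SVD. The output is $X_R$, with $R$ uniform on $\{0,\dots,T-1\}$. A run uses $TB(D+Q+3)$ oracle calls.

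### 3.2 Bilevel-Induced Rank Amplification: A Quadratic Case Study

For $\kappa\ge1$, define

$$
\mathcal A(r,\kappa)=\{A=A^\top\in\mathbb R^{r\times r}:A\succeq I,\ \|A\|_{\rm row}\le\kappa\},\qquad
S(r,\kappa)=\max_{A\in\mathcal A(r,\kappa)}\|A^{-1}\|_{\rm row}.
$$

Padding with an identity block shows that $S$ is nondecreasing in $r$.

Split each row of $Y\in\mathbb R^{r\times rd}$ into $r$ segments of length $d$. Let $\mathcal PY\in\mathbb R^{r\times d}$ have as its $i$th row the $i$th segment of row $i$ of $Y$. The adjoint $\mathcal P^*$ forms a block-diagonal matrix, and $\mathcal P\mathcal P^*=I$. The singular values of $\mathcal P^*V$ are the Euclidean norms of the rows of $V$.

For $A\in\mathcal A(r,\kappa)$, $\mu>0$, and $\varphi:\mathbb R^d\to\mathbb R$, consider

$$
f(X,Y)=\varphi\big((\mathcal PY)^\top e_1\big),\qquad
g(X,Y)=\frac\mu2\|(A-I)^{1/2}\mathcal PY\|_F^2+\frac\mu2\|Y-X\|_F^2. \tag{2}
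$$

The LL problem is proximal least squares, and the UL loss reads a single row of $Y$. We have $\mathcal K=-\mu I$ and $\mathcal H=\mu(I+\mathcal P^*(A-I)\mathcal P)\succeq\mu I$. Each row of $\mathcal PY$ has norm at most $\|Y\|_{\rm op}$, and $A_{ii}\ge1$. Since $\mathcal H$ is self-adjoint, it follows that

$$
\|\mathcal H\|_{\rm sp}\le\mu(1+\|A-I\|_{\rm row})\le\mu\kappa. \tag{3}
$$

Applying $\mathcal P$ to the optimality condition $\mathcal HY^\star=\mu X$ gives $\mathcal PY^\star=A^{-1}\mathcal PX$. With $z=A^{-1}e_1$ and $x=(\mathcal PX)^\top z$, we obtain

$$
\Phi(X)=\varphi(x),\qquad \nabla\Phi(X)=\mathcal P^*\big(z\nabla\varphi(x)^\top\big),\qquad
\|\nabla\Phi(X)\|_*=|z|_1\,|\nabla\varphi(x)|_2. \tag{4}
$$

Thus the LL problem spreads a rank-one gradient over many singular directions. The Frobenius norm does not grow, since $|z|_2\le1$. The nuclear norm grows by the factor $|z|_1$, which equals $S(r,\kappa)$ for a suitably indexed extremal $A$.

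## 4 Sharp Rank Dependence of Bilevel Optimization

We first state the assumptions, then determine $S(r,\kappa)$, and finally derive the complexity bounds.

### 4.1 Assumptions

Let $\mathrm{dist}$ denote $\|X-X'\|_{\rm op}+\|Y-Y'\|_{\rm op}$.

**Assumption 1 (Spectrally Regular LL Problem).** The function $g$ is twice continuously differentiable, with $\mathcal H\succeq\mu I$ and $\|\mathcal H\|_{\rm sp},\|\mathcal K\|_{\rm sp}\le L$ everywhere. Both $\mathcal H$ and $\mathcal K$ are $\rho$-Lipschitz from $\mathrm{dist}$ to $\|\cdot\|_{\rm sp}$. We call $\kappa=L/\mu$ the *spectral condition number*.

**Assumption 2 (Spectrally Smooth UL Loss).** The gradients $\nabla_Xf$ and $\nabla_Yf$ have nuclear norm at most $C_f$ and are $L_f$-Lipschitz from $\mathrm{dist}$ to $\|\cdot\|_*$. Moreover, $\Phi(X_0)-\inf\Phi\le\Delta$ and $\|Y_0-Y^\star(X_0)\|_F\le R_0$.

**Assumption 3 (Stochastic Derivatives).** Samples are unbiased and independent. At every point and for every batch size $B$, each of

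$$
\mathbb E\|\widehat\nabla_Xf-\nabla_Xf\|_*,\quad
\mathbb E\|\widehat\nabla_Yf-\nabla_Yf\|_*,\quad
\mathbb E\|\widehat\nabla_Yg-\nabla_Yg\|_F,\quad
\mathbb E\|(\widehat{\mathcal H}-\mathcal H)V\|_q,\quad
\mathbb E\|(\widehat{\mathcal K}-\mathcal K)V\|_q
$$

is at most $\sigma/\sqrt B$, for all $q\in[1,2]$ and all fixed $V$ with $\|V\|_q\le1$.

If $\mathcal HY=H_{\rm LL}Y$, then $\|\mathcal H\|_{\rm sp}=\lambda_{\max}(H_{\rm LL})$, so Assumption 1 covers the quadratic LL model of Qin et al. (2026). One cannot instead require a rank-free bound on $\|\mathcal H\|_{\infty\to1}$, since strong convexity forces this norm to be at least $\mu$ times the rank cap of $Y$.

For UL gradient noise $N$, Assumption 3 follows from the condition $\mathbb ENN^\top\preceq\Sigma^2$ with $\operatorname{tr}\Sigma\le\sigma$, which is used for single-level Muon (Tao et al., 2026). To see this, apply $\|N\|_*\le\|\Sigma^{1/2}\|_F\|\Sigma^{-1/2}N\|_F$ to the batch average.

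### 4.2 Sensitivity of the LL Solution

**Theorem 1 (Sharp LL Sensitivity).** *Under Assumption 1,*

$$
\|Y^\star(X)-Y^\star(X')\|_{\rm op}\le\kappa S(r,\kappa)\|X-X'\|_{\rm op}.
$$

*Equality is attained by a quadratic $g$ on $r\times r$ matrices and an orthogonal step $X-X'$. Moreover, as $r\to\infty$ with $\kappa$ fixed:*

1. *If $1\le\kappa<2$, then $S(r,\kappa)\uparrow1/(2-\kappa)$.*
2. *If $\kappa=2$, then $S(r,\kappa)=\Theta(\log r/\log\log r)$.*
3. *If $\kappa>2$, then $S(r,\kappa)=\Theta(r^{\gamma(\kappa)})$.*

The proof is in Appendix A. It also identifies the norms in which the LL problem is well behaved. For $\chi\in[0,1]$ and $p\in[2,\infty]$, define

$$
c(\chi)=\sup_{s>0}\frac{\sinh^2(\chi s)}{\cosh^2s},\qquad
\nu_p=\mu-c(1-2/p)\,(L-\mu).
$$

For $\kappa<2$, we have $\nu_\infty=2\mu-L>0$. For $\kappa\ge2$, we have $\nu_p>0$ exactly when $1/p>\gamma(\kappa)$.

**Lemma 1 (Schatten-Norm Contraction).** *Let $\mathcal H$ be self-adjoint with $\mathcal H\succeq\mu I$ and $\|\mathcal H\|_{\rm sp}\le L$. Suppose $\nu:=\nu_p>0$, and set $\alpha=\nu/(2L^2)$ and $\lambda=\nu^2/(6L^2)$. Then, for $q\in\{p,p'\}$,*

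$$
\|\mathcal H^{-1}\|_{q\to q}\le1/\nu,\qquad \|I-\alpha\mathcal H\|_{q\to q}\le1-\lambda.
$$

### 4.3 Complexity Results

**Theorem 2 (Lower Bound for All Algorithms).** *Fix $r\ge1$, $L\ge\mu>0$, $L_f,C_f,\Delta>0$, and $\sigma\ge0$. Put $S=S(r,\kappa)$ and $G=\min\{\sqrt{L_f\Delta},C_f\}$, and let $0<\epsilon\le GS/1000$. Any randomized algorithm that returns an $\epsilon$-stationary point on all instances satisfying Assumptions 1–3 needs, in the worst case, at least*

$$
c_0\,\frac{G^2S^2}{\epsilon^2}\Big(1+\frac{\sigma^2S^2}{\epsilon^2}\Big)
$$

*oracle calls, where $c_0>0$ is universal. This holds already for instances of the form (2), with $g$ given to the algorithm in full.*

The proof is in Appendix B. For the upper bound, we track the LL solution in the Schatten $p$-norm. In this norm an orthogonalized step has length at most $\beta r^{1/p}$, compared with $\beta\sqrt r$ in the Frobenius norm.

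**Lemma 2 (UL–LL Tracking in Schatten Norms).** *Under Assumptions 1–3, with $p,\nu,\alpha,\lambda$ as in Lemma 1, BiMuon satisfies*

$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\|Y_k^D-Y^\star(X_k)\|_p\le
\frac{R_0}{\lambda T}+\frac{3\sigma}{\nu\sqrt B}+\frac{L\beta r^{1/p}}{\lambda\nu}.
$$

**Theorem 3 (Exact-Polar BiMuon).** *In the setting of Lemma 2, take $\eta=\alpha$, $\theta\in[0,1)$, and $B\ge36\sigma^2/\nu^2$. Then*

$$
\mathbb E\|\nabla\Phi(X_R)\|_*\le\frac{\Delta}{\beta T}
+\Gamma r^{1/p}\Big(\frac1T+\beta r^{1/p}+\frac\sigma{\sqrt B}+(1-\lambda)^Q\Big),
$$

*where $\Gamma=C_0(L/\nu)^5$ and $C_0\ge1$ depends only on $L,L_f,C_f,\rho,R_0,\theta$.*

**Corollary 1 (Minimax Complexity).** *Fix all parameters in Assumptions 1 and 2 other than $r$. For sufficiently small $\epsilon$, uniformly in $r$, the minimax number of oracle calls is*

$$
\widetilde\Theta\big(r^{2\gamma(\kappa)}\epsilon^{-2}+\sigma^2r^{4\gamma(\kappa)}\epsilon^{-4}\big),
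$$

*where the tilde hides powers of $\log r$ and $\log(1/\epsilon)$. BiMuon attains this bound. The complexity is bounded independently of $r$ if and only if $\kappa<2$.*

These three statements are proved in Appendix C.

**Remark 1 (Size of the Exponent).** For $\kappa\ge2$,

$$
2-\frac{3.02}{\sqrt{\kappa-1}}\le4\gamma(\kappa)\le2-\frac{2}{\sqrt{\kappa-1}}.
$$

Evaluating (1) gives the following values.

| $\kappa$ | $\le2$ | $3$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $4\gamma(\kappa)$ | $0$ | $0.30$ | $1.05$ | $1.70$ | $\to2$ |

Spectral assumptions therefore improve on $r^2$ for every fixed $\kappa$, but no exponent below $2$ is valid for all $\kappa$.

**Remark 2 (Scope).** For $\sigma=0$, the hard instances satisfy all assumptions of Qin et al. (2026), with rank-free constants. For $\sigma>0$, they have bounded variance, but need not satisfy that paper's per-sample Lipschitz and smoothness conditions. We do not claim an $\epsilon^{-4}$ lower bound under those conditions, which permit variance reduction. The instances in Theorem 2 are wide matrices, and Corollary 1 uses batch sizes that grow with $r^{\gamma}/\epsilon$.

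## 5 Blockwise Matrices and Relative Step-Size Allocation

Qin et al. (2026) also orthogonalize $J$ blocks separately and allocate relative stepsizes using LL sensitivities $w_b$. The stationarity measure dual to the largest blockwise spectral norm is $\sum_b\|\nabla_{X^{(b)}}\Phi\|_*$. In this setting, their own quadratic LL model already exhibits the obstruction.

**Corollary 2 (Dependence on the Number of Blocks).** *Let the blocks be the rows of $X,Y\in\mathbb R^{J\times d}$. For the measure above, the lower bound of Theorem 2 holds with $S=S(J,\kappa)$ on instances*

$$
f(X,Y)=\varphi(Y^\top e_1),\qquad g(X,Y)=\frac12\|ZY\|_F^2+\frac\mu2\|Y-X\|_F^2,
$$

*where $\|Z^\top Z+\mu I\|_{\rm row}\le\kappa\mu$.*

*Proof.* Take $Z=\sqrt\mu(A-I)^{1/2}$. This is (2) restricted to block-diagonal matrices, on which the nuclear norm is the sum of the block norms. The proof of Theorem 2 applies unchanged. ∎

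Here $\nabla_Yg(X,Y)-\nabla_Yg(X',Y)=-\mu(X-X')$, so all sensitivities $w_b$ equal one. The UL loss also depends on only one block. Nevertheless, for $\kappa>2$ and fixed $\sigma>0$, no allocation rule avoids the factor $J^{4\gamma(\kappa)}$.

## 6 Conclusion

We determined the optimal rank exponent for stochastic BLO in spectral geometry. The rank-free complexity of Muon survives bilevel composition exactly when the LL spectral condition number is below two. Above that threshold, every method pays $r^{4\gamma(\kappa)}$, and BiMuon pays no more up to logarithms. The sharp logarithmic factors, and the dependence of the leading constants on $\kappa$, remain open.

## A Proofs for the Sensitivity of the LL Solution

This appendix bounds $S(r,\kappa)$ from both sides and then passes from vectors to matrices.

### A.1 The Function $c$

Clearly $c(0)=0$ and $c(1)=1$. Convexity of $\sinh$ on $[0,\infty)$ gives

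$$
c(t\chi)\le t^2c(\chi),\qquad 0\le t\le1, \tag{5}
$$

so $c$ is strictly increasing. The function $\sqrt c$ is a finite supremum-valued function of convex continuous functions of $\chi$. It is therefore convex and lower semicontinuous on $[0,1]$, and hence continuous. For $0<\chi<1$, the supremum is attained, because the ratio vanishes as $s\to0$ and as $s\to\infty$.

Let $\kappa\ge2$. The inequality $c(\chi)\le1/(\kappa-1)$ says that $\chi s\le\operatorname{arsinh}(\cosh s/\sqrt{\kappa-1})$ for all $s>0$. Hence (1) is equivalent to

$$
c(1-2\gamma)=\frac1{\kappa-1}. \tag{6}
$$

In particular, $0<\gamma<1/2$ when $\kappa>2$. The bounds in Remark 1 follow from $c(\chi)\le\chi^2$ and from using $s=1.2$ and $\operatorname{arsinh}x\le x$ in (1).

### A.2 A Weighted Inequality

Write $A_{ij}^-=\max\{-A_{ij},0\}$.

**Lemma 3.** *Let $A\in\mathcal A(r,\kappa)$ and $\chi\in[0,1]$, and abbreviate $c=c(\chi)$. Let $y,w$ be positive vectors and set $u_i=w_iy_i$. Suppose that $|\log(w_i/w_j)|\le\chi|\log(u_i/u_j)|$ for all $i,j$. Define*

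$$
\xi_{ij}=2u_iu_j\sinh^2\Big(\frac12\log\frac{w_i}{w_j}\Big),\qquad
\bar\xi_{ij}=\frac c2(u_i+u_j)^2.
$$

*Then $\xi_{ij}\le\bar\xi_{ij}$, and*

$$
\sum_iw_i^2y_i(Ay)_i\ge\big(1-c(\kappa-1)\big)|u|_2^2+\sum_{i,j}A_{ij}^-(\bar\xi_{ij}-\xi_{ij}). \tag{7}
$$

*Proof.* With $s=\frac12|\log(u_i/u_j)|$, we have

$$
\xi_{ij}\le2u_iu_j\sinh^2(\chi s)\le2c\,u_iu_j\cosh^2s=\bar\xi_{ij}.
$$

Symmetry of $A$ and the identity $\cosh2t=1+2\sinh^2t$ give

$$
\sum_iw_i^2y_i(Ay)_i=\sum_{i,j}A_{ij}u_iu_j\cosh\Big(\log\frac{w_i}{w_j}\Big)
=u^\top Au+\sum_{i,j}A_{ij}\xi_{ij}\ge|u|_2^2-\sum_{i,j}A_{ij}^-\xi_{ij}.
$$

For each pair $i,j$,

$$
\tfrac12A_{ij}^-(u_i+u_j)^2\le\tfrac12|A_{ij}|(u_i^2+u_j^2)-A_{ij}u_iu_j.
$$

This is an equality if $A_{ij}<0$. Otherwise the left side is zero and the right side is nonnegative. Summing over all pairs yields

$$
\sum_{i,j}A_{ij}^-\bar\xi_{ij}\le c\big(\kappa|u|_2^2-u^\top Au\big)\le c(\kappa-1)|u|_2^2,
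$$

and (7) follows. ∎

The conditions $A\succeq I$ and $\|A\|_{\rm row}\le\kappa$ are preserved by taking principal submatrices and by conjugating with a diagonal sign matrix. When bounding a norm of $Ay$ from below, we may therefore assume $y>0$.

For $2\le p<\infty$, apply Lemma 3 with $w_i=y_i^{p/2-1}$ and $\chi=1-2/p$. It gives $\sum_iy_i^{p-1}(Ay)_i\ge m_p|y|_p^p$, where

$$
m_p:=1-c(1-2/p)(\kappa-1).
$$

By Hölder's inequality,

$$
|Ay|_p\ge m_p|y|_p\qquad\text{for all }y\in\mathbb R^r. \tag{8}
$$

The case $p=\infty$ follows by taking a limit.

### A.3 Upper Bounds on $S(r,\kappa)$

Let $y>0$ satisfy $|Ay|_\infty\le1$, and order the coordinates so that $y_1=|y|_\infty$. We must bound $y_1$.

**Case $\kappa<2$.** Equation (8) with $p=\infty$ gives $y_1\le1/(2-\kappa)$.

**Case $\kappa=2$.** For $0<t<1$ and $s>0$,

$$
\frac{\sinh((1-t)s)}{\cosh s}\le\frac{e^{-ts}}{1+e^{-2s}}\le\frac1{1+\frac14t\log(1/t)}.
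$$

For $s\ge\frac14\log(1/t)$, the last step uses $e^{-ts}\le1/(1+ts)$. For smaller $s$, it uses $e^{-2s}\ge\sqrt t\ge t\log(1/t)$. Hence $1-c(1-t)=\Omega(t\log(1/t))$. Taking $p=\log r$ and $t=2/p$ in (8), we obtain

$$
y_1\le r^{1/p}/m_p=O(\log r/\log\log r).
$$

**Case $\kappa>2$.** Take $p=1/\gamma$ and $\chi=1-2/p$. By (6), the first term on the right of (7) vanishes. We truncate the weights so that the second term controls $y_1$. Set

$$
w_i=\min\{y_i,y_1/e\}^{p/2-1},\qquad u_i=w_iy_i.
$$

Then $u_1=e(y_1/e)^{p/2}$ is the largest entry of $u$, and $w_i=\min\{u_i,u_1/e\}^\chi$. Thus Lemma 3 applies.

Fix $j$ and put $s=\frac12\log(u_1/u_j)$. If $s\le\frac12$, then $\xi_{1j}=0$. Otherwise, $\cosh s\ge\cosh(s-\frac12)\cosh\frac12$ gives

$$
\xi_{1j}=2u_1u_j\sinh^2\big(\chi(s-\tfrac12)\big)\le2c\,u_1u_j\cosh^2(s-\tfrac12)\le\tfrac45\bar\xi_{1j}.
$$

In both cases, $\bar\xi_{1j}-\xi_{1j}\ge cu_1^2/10$.

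We may assume $y_1\ge2$. Since $A_{11}\ge1$, we have $1\ge(Ay)_1\ge y_1(1-\sum_jA_{1j}^-)$, so $\sum_jA_{1j}^-\ge\frac12$. Keeping only the terms with $i=1$ in the last sum of (7) yields

$$
\frac c{20}e^{2-p}y_1^p=\frac c{20}u_1^2\le\sum_iw_i^2y_i(Ay)_i\le\sum_iy_i^{p-1}.
$$

Let $q=\max\{2,p-1\}$. Since $q<p$, we have $m_q>0$, and (8) gives $|y|_q\le r^{1/q}/m_q$. By the power-mean inequality, $\sum_iy_i^{p-1}\le r\,m_q^{1-p}$. Hence $y_1\le C_\kappa r^{1/p}=C_\kappa r^\gamma$.

### A.4 Matching Constructions

Fix $\tau>1$ and an integer $k\ge1$. Take disjoint index sets $V_0,\dots,V_k$ of sizes $n_0=1$ and $n_{j+1}=\lceil\tau n_j\rceil$. Then $\tau^j\le n_j\le\tau^{j+1}/(\tau-1)$, so

$$
\sum_{j=0}^kn_j\le\Big(\frac\tau{\tau-1}\Big)^2\tau^k. \tag{9}
$$

Set

$$
b=\frac{\kappa-1}{2+\sqrt\tau+1/\sqrt\tau},\qquad a=1+2b,\qquad A=aI-W.
$$

Here $W$ is symmetric, every entry between $V_j$ and $V_{j+1}$ equals $b\sqrt\tau/n_{j+1}$, and all other entries vanish.

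A row in $V_j$, with $j<k$, has total weight $b\sqrt\tau$ toward the next level. Every row has total weight at most $b/\sqrt\tau$ toward the previous level. Hence $\|A\|_{\rm row}\le\kappa$.

In terms of the orthonormal vectors $v_j=\mathbf 1_{V_j}/\sqrt{n_j}$,

$$
W=\sum_{j<k}b_j(v_jv_{j+1}^\top+v_{j+1}v_j^\top),\qquad b_j=b\sqrt{\tau n_j/n_{j+1}}\le b.
$$

Therefore $\|W\|_{\rm op}\le2b$ and $A\succeq I$. The series $A^{-1}=\sum_{l\ge0}a^{-l-1}W^l$ converges and has nonnegative entries. Keeping only the paths that move outward from $V_0$ gives

$$
\|A^{-1}\|_{\rm row}\ge\frac1a\sum_{j=0}^k\Big(\frac{b\sqrt\tau}a\Big)^j. \tag{10}
$$

**Case $\kappa<2$.** As $\tau\to\infty$, we have $a\to1$ and $b\sqrt\tau\to\kappa-1$. Letting $k\to\infty$ afterward, the right side of (10) tends to $1/(2-\kappa)$.

**Case $\kappa=2$.** Take $\sqrt\tau=10k$. Then $a\le\frac32$ and

$$
\frac{b\sqrt\tau}a=\frac\tau{\tau+4\sqrt\tau+1}\ge1-\frac1{2k}.
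$$

By (10), $\|A^{-1}\|_{\rm row}\ge(k+1)/3$. By (9), the dimension is at most $2(10k)^{2k}$, so $k$ can be taken of order $\log r/\log\log r$.

**Case $\kappa>2$.** Let $\chi=1-2\gamma$, and let $s$ attain the supremum defining $c(\chi)$. Take $\tau=e^{4s}$ and $\psi=2\chi s$. Then $b=(\kappa-1)/(4\cosh^2s)$, and (6) gives $4b\sinh^2(\chi s)=1$. Equivalently, $a=2b\cosh\psi$.

On the span of the $v_j$, the matrix $A$ is represented by the tridiagonal matrix $U$ with diagonal entries $a$ and off-diagonal entries $-b_j$. By Cramer's rule,

$$
\|A^{-1}\|_{\rm row}\ge v_0^\top A^{-1}\mathbf 1_{V_k}
=\frac{\sqrt{n_k}\prod_{j<k}b_j}{\det U}=\frac{(b\sqrt\tau)^k}{\det U}. \tag{11}
$$

Let $U_0$ be obtained from $U$ by replacing each $b_j$ with $b$. The three-term recurrence for tridiagonal determinants gives

$$
\det U_0=b^{k+1}\frac{\sinh((k+2)\psi)}{\sinh\psi}\le C_\kappa(be^\psi)^k.
$$

Since $U_0\succeq I$, the entries of $U_0^{-1}$ have absolute value at most one. Also,

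$$
b-b_j\le b(1-\tau n_j/n_{j+1})\le b/n_{j+1}\le b\tau^{-j-1}.
$$

Concavity of $\log\det$ now yields

$$
\log\det U-\log\det U_0\le\operatorname{tr}\big(U_0^{-1}(U-U_0)\big)\le2\sum_{j<k}(b-b_j)\le\frac{2b}{\tau-1}.
$$

Substituting into (11) gives $\|A^{-1}\|_{\rm row}\ge c_\kappa(\sqrt\tau e^{-\psi})^k=c_\kappa\tau^{\gamma k}$. Choosing the largest $k$ for which the right side of (9) is at most $r$ proves $S(r,\kappa)=\Omega(r^\gamma)$.

### A.5 From Vectors to Matrices

We use the standard interpolation bound

$$
\|\mathcal T\|_{q\to q}\le\|\mathcal T\|_{\rm sp}=\|\mathcal T^*\|_{\rm sp},\qquad1\le q\le\infty. \tag{12}
$$

Indeed, the Ky Fan $k$-norm of $Z$ equals $\min\{\|Z_1\|_*+k\|Z_2\|_{\rm op}:Z=Z_1+Z_2\}$. Thus the bound holds for all Ky Fan norms, and Fan dominance extends it to Schatten norms (Bhatia, 1997, Chapter IV).

Let $\mathcal H$ be self-adjoint, with $\mathcal H\succeq\mu I$ and $\|\mathcal H\|_{\rm sp}\le L$. Write a compact SVD of $Y\ne0$ as $Y=\sum_iy_iE_i$, where the $E_i$ are the rank-one factors. Since $\|\sum_it_iE_i\|_{q'}=|t|_{q'}$, duality gives

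$$
\big|(\langle E_i,Z\rangle)_i\big|_q\le\|Z\|_q\qquad\text{for every }Z.
$$

Define $A_{ij}=\langle E_i,\mathcal HE_j\rangle/\mu$. The $E_i$ are orthonormal, so $A\succeq I$. Moreover, $\sum_i|A_{ij}|\le\|\mathcal HE_j\|_*/\mu\le\kappa$, and $\mu(Ay)_i=\langle E_i,\mathcal HY\rangle$. Hence (8) and the definition of $S$ give

$$
\|\mathcal HY\|_p\ge\nu_p\|Y\|_p,\qquad
\|\mathcal HY\|_{\rm op}\ge\frac{\mu}{S(r,\kappa)}\|Y\|_{\rm op}. \tag{13}
$$

**Proof of Lemma 1.** For $q=p$, the bound on $\mathcal H^{-1}$ is (13). Now apply (13) to $I+\alpha\mathcal H$, whose parameters are $1+\alpha\mu$ and $1+\alpha L$. This gives $\|(I+\alpha\mathcal H)^{-1}\|_{p\to p}\le1/(1+\alpha\nu)$. Since $I-\alpha\mathcal H=(I-\alpha^2\mathcal H^2)(I+\alpha\mathcal H)^{-1}$, equation (12) and $\alpha\nu\le\frac12$ yield

$$
\|I-\alpha\mathcal H\|_{p\to p}\le\frac{1+\alpha^2L^2}{1+\alpha\nu}
=\frac{1+\alpha\nu/2}{1+\alpha\nu}\le1-\frac{\alpha\nu}3=1-\lambda.
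$$

Self-adjointness gives the same bounds for $q=p'$. ∎

**Proof of Theorem 1.** Sections A.3 and A.4 prove the three growth rates. For the sensitivity bound, integrate the derivative of $\nabla_Yg$ along the segment joining $(X',Y^\star(X'))$ to $(X,Y^\star(X))$. This gives

$$
\overline{\mathcal H}\,[Y^\star(X)-Y^\star(X')]=-\overline{\mathcal K}^{\,*}[X-X'], \tag{14}
$$

where the averaged operators satisfy the same bounds as $\mathcal H$ and $\mathcal K$. The claim follows from (13).

For equality, take (2) with $d=1$ and an extremal $A$ with $|z|_1=S$, and replace $g(X,Y)$ by $g(\kappa X,Y)$. Let $X-X'$ be diagonal with entries $\pm1$ matching the signs of $z$. The $(1,1)$ entry of $Y^\star(X)-Y^\star(X')$ is then $\kappa S$. ∎

## B Proof of the Lower Bound

We use the following result.

**Lemma 4 (Arjevani et al., 2023, Lemmas 2, 6, and 7).** *For every integer $\ell\ge3$ and every $\pi\in(0,1]$, there are a dimension $d$ and a random function $h:\mathbb R^d\to\mathbb R$ such that, with $\varphi_0(x)=h(x)+|x|_2^2/10$:*

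1. *$h(0)-\inf h\le12\ell$ and $|\nabla h|_2\le23\sqrt\ell$.*
2. *$\varphi_0$ is $155$-smooth and has an unbiased gradient oracle with variance at most $23^2(1-\pi)/\pi$.*
3. *For any randomized algorithm that uses this oracle and exact function values, with probability at least $1/2$, each of its first $\lfloor(\ell-2)/(2\pi)\rfloor$ queries satisfies $|\nabla\varphi_0|_2\ge1/2$.*

Here $h$ is their chain function composed with a $1$-Lipschitz map that vanishes at the origin, so part 1 follows from their Lemma 2.

**Proof of Theorem 2.** We first make the gradient bounded, then rescale, and finally embed the function in (2).

*Step 1: Bounded gradients.* Let

$$
\varphi_1(x)=\varphi_0(x)-\tfrac1{10}\big(|x|_2-230\sqrt\ell\big)_+^2.
$$

The subtracted function is known and $\frac15$-smooth. Thus $\varphi_1$ is $156$-smooth, and the oracle for $\varphi_0$ simulates one for $\varphi_1$ with the same variance.

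The function $\varphi_1-h$ is nonnegative and vanishes at zero. Its gradient has norm at most $46\sqrt\ell$, with equality outside the ball of radius $230\sqrt\ell$. Hence

$$
\varphi_1(0)-\inf\varphi_1\le12\ell,\qquad|\nabla\varphi_1|_2\le69\sqrt\ell.
$$

Inside the ball, $\nabla\varphi_1=\nabla\varphi_0$. Outside it, $|\nabla\varphi_1|_2\ge23\sqrt\ell$. Part 3 of Lemma 4 therefore holds for $\varphi_1$.

*Step 2: Scaling.* Set

$$
a=\frac{5\epsilon}S,\qquad
\ell=\Big\lfloor\frac{G^2}{(69a)^2}\Big\rfloor,\qquad
\frac1\pi=1+\frac{\sigma^2}{(23a)^2},\qquad
\varphi(x)=\frac{156a^2}{L_f}\,\varphi_1\Big(\frac{L_fx}{156a}\Big).
$$

The restriction on $\epsilon$ ensures $\ell\ge6$. The function $\varphi$ is $L_f$-smooth, and its gradient has norm at most $69a\sqrt\ell\le C_f$. Its initial gap is at most $1872a^2\ell/L_f\le\Delta$, and its oracle has variance at most $\sigma^2$.

*Step 3: Embedding.* Use (2) with this $\varphi$, an extremal $A$ with $|z|_1=S$, and $X_0=Y_0=0$. By (3), Assumption 1 holds with $\rho=0$. The gradients of $f$, their differences, and their noise are all supported on the first row, where the nuclear and Euclidean norms agree. Together with (4) and $Y^\star(0)=0$, this verifies Assumptions 2 and 3, with exact derivatives of $g$.

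The function $g$ does not depend on the random choice of $h$. Each query to $f$ can be answered by one query to $\varphi$. Suppose that the algorithm makes at most $N$ queries and returns $\widehat X$, and regard $(\mathcal P\widehat X)^\top z$ as one additional query. If $N+1\le(\ell-2)/(2\pi)$, then (4) and Step 1 imply

$$
\mathbb E\|\nabla\Phi(\widehat X)\|_*\ge\frac12\cdot S\cdot\frac a2>\epsilon.
$$

The expectation includes $h$, so the algorithm fails on some fixed instance. A successful algorithm must therefore have

$$
N>\frac{\ell-2}{2\pi}-1\ge\frac\ell{6\pi},
$$

which is the claimed bound. ∎

## C Convergence Proof for Exact-Polar BiMuon

Write $\delta=\sigma/\sqrt B$ and $K=L/\nu\ge1$, and note that $\alpha/\lambda=3/\nu$. The symbol $\lesssim$ hides constants that depend only on $L,L_f,C_f,\rho,R_0,\theta$. Equations (12)–(14) and the polar update give

$$
\|Y^\star(X)-Y^\star(X')\|_p\le K\|X-X'\|_p,\qquad\|X_{k+1}-X_k\|_p\le\beta r^{1/p}. \tag{15}
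$$

**Proof of Lemma 2.** For any $Y$, we have $\nabla_Yg(X_k,Y)=\overline{\mathcal H}[Y-Y^\star(X_k)]$, where $\overline{\mathcal H}$ is an average of Hessians and satisfies the hypotheses of Lemma 1. Since $\|\cdot\|_p\le\|\cdot\|_F$, one LL step from $Y$ to $Y^+$ obeys

$$
\mathbb E\|Y^+-Y^\star(X_k)\|_p\le(1-\lambda)\,\mathbb E\|Y-Y^\star(X_k)\|_p+\alpha\delta.
$$

Let $t_k=\mathbb E\|Y_k^D-Y^\star(X_k)\|_p$, $t_{-1}=R_0$, and $\lambda_D=1-(1-\lambda)^D\ge\lambda$. Iterating $D$ times and using (15), we obtain

$$
t_k\le(1-\lambda_D)\big(t_{k-1}+K\beta r^{1/p}\big)+\lambda_D\frac{3\delta}\nu.
$$

Summing over $k$ and dividing by $\lambda_DT$ proves the lemma. ∎

**Lemma 5 (Smoothness and Hypergradient Error).** *In the setting of Theorem 3,*

$$
\|\nabla\Phi(X)\|_{p'}\lesssim K,\qquad\|\nabla\Phi(X)-\nabla\Phi(X')\|_{p'}\lesssim K^3\|X-X'\|_p, \tag{16}
$$

*and*

$$
\mathbb E\|G_k-\nabla\Phi(X_k)\|_{p'}\lesssim K^2\big(t_k+\delta+(1-\lambda)^Q\big). \tag{17}
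$$

*Proof.* Lemma 1 and (12) give $\|\Psi\|_{p'}\le C_f(1+K)$. To compare $\Psi$ at two points, change its factors one at a time and use $\mathcal H^{-1}-\mathcal H'^{-1}=\mathcal H^{-1}(\mathcal H'-\mathcal H)\mathcal H'^{-1}$. This yields

$$
\|\Psi(X,Y)-\Psi(X',Y')\|_{p'}\le
\Big(L_f+\frac{\rho C_f}\nu+\frac{L\rho C_f}{\nu^2}+\frac{LL_f}\nu\Big)\mathrm{dist}\lesssim K^2\,\mathrm{dist}. \tag{18}
$$

Since $\|\cdot\|_{\rm op}\le\|\cdot\|_p$, combining (18) with (15) proves (16).

Now condition on the history up to $(X_k,Y_k^D)$. Let $\bar u_i=(I-\eta\mathcal H)^i\nabla_Yf$ and $\zeta_i=\mathbb E\|u_i-\bar u_i\|_{p'}$. Then $\|\bar u_i\|_{p'}\le C_f(1-\lambda)^i$, $\zeta_0\le\delta$, and

$$
u_{i+1}-\bar u_{i+1}=(I-\eta\mathcal H)(u_i-\bar u_i)-\eta(\widehat{\mathcal H}_i-\mathcal H)u_i.
$$

The batch defining $\widehat{\mathcal H}_i$ is independent of $u_i$. The condition on $B$ gives $\delta\le\nu/6$, that is, $\eta\delta\le\lambda/2$. Therefore

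$$
\zeta_{i+1}\le(1-\lambda)\zeta_i+\eta\delta\big(\zeta_i+C_f(1-\lambda)^i\big)
\le(1-\lambda/2)\zeta_i+\eta\delta C_f(1-\lambda)^i.
$$

Summing gives

$$
\eta\sum_{i=0}^Q\zeta_i\le\frac{6\delta}\nu\Big(1+\frac{3C_f}\nu\Big).
$$

Also, $\eta\sum_{i=0}^Q\bar u_i=\big(I-(I-\eta\mathcal H)^{Q+1}\big)\mathcal H^{-1}\nabla_Yf$. Hence $v=\eta\sum_{i=0}^Qu_i$ satisfies

$$
\mathbb E\|v-\mathcal H^{-1}\nabla_Yf\|_{p'}\lesssim K^2\delta+K(1-\lambda)^Q,\qquad\mathbb E\|v\|_{p'}\lesssim K.
$$

Since $\widehat{\mathcal K}$ is independent of $v$,

$$
\mathbb E\|G_k-\Psi(X_k,Y_k^D)\|_{p'}\le\delta+\delta\,\mathbb E\|v\|_{p'}+L\,\mathbb E\|v-\mathcal H^{-1}\nabla_Yf\|_{p'}.
$$

Adding the tracking contribution from (18) and taking total expectations proves (17). ∎

**Proof of Theorem 3.** Let $\omega_k=\mathbb E\|M_k-\nabla\Phi(X_k)\|_{p'}$. For $k\ge1$, the momentum recursion gives

$$
\omega_k\le\theta\omega_{k-1}+\mathbb E\|\nabla\Phi(X_k)-\nabla\Phi(X_{k-1})\|_{p'}+(1-\theta)\,\mathbb E\|G_k-\nabla\Phi(X_k)\|_{p'}.
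$$

For $k=0$, the first two terms on the right are replaced by $\theta\|\nabla\Phi(X_0)\|_{p'}$. Averaging and applying (15) and Lemmas 2 and 5, we obtain

$$
\frac1T\sum_{k=0}^{T-1}\omega_k\lesssim K^5\Big(\frac1T+\beta r^{1/p}+\delta+(1-\lambda)^Q\Big). \tag{19}
$$

Let $O_k=\operatorname{polar}(M_k)$. Since $\langle M_k,O_k\rangle=\|M_k\|_*$, $\|O_k\|_{\rm op}\le1$, and $\|\cdot\|_*\le r^{1/p}\|\cdot\|_{p'}$,

$$
\langle\nabla\Phi(X_k),O_k\rangle\ge\|\nabla\Phi(X_k)\|_*-2r^{1/p}\|M_k-\nabla\Phi(X_k)\|_{p'}.
$$

Integrating (16) along the update gives, for some $C\lesssim1$,

$$
\mathbb E\Phi(X_{k+1})\le\mathbb E\Phi(X_k)-\beta\,\mathbb E\|\nabla\Phi(X_k)\|_*+2\beta r^{1/p}\omega_k+CK^3\beta^2r^{2/p}.
$$

Sum over $k$, divide by $\beta T$, and apply (19). ∎

**Proof of Corollary 1.** Theorems 1 and 2 give the lower bound and show that it is unbounded in $r$ whenever $\kappa\ge2$.

For the upper bound with $\kappa<2$, take $p=\infty$. Then $\nu=2\mu-L$ and $r^{1/p}=1$. For $\kappa\ge2$, choose $p$ by

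$$
1-\frac2p=(1-2\gamma)\Big(1-\frac1{\log(er)}\Big).
$$

Then $r^{1/p}\le\sqrt e\,r^\gamma$, and (5) and (6) give $\nu\ge\mu/\log(er)$. Thus $\Gamma$ and $1/\lambda$ are polylogarithmic in $r$.

Fix $D$ and $\theta$, let $\epsilon\le1$, and put $\Lambda=\Gamma r^{1/p}/\epsilon$. Choose

$$
\beta=\frac1{5\Lambda r^{1/p}},\qquad
T=\Big\lceil\frac{5\Delta}{\beta\epsilon}+5\Lambda\Big\rceil,\qquad
B=\Big\lceil1+25\Lambda^2\sigma^2+\frac{36\sigma^2}{\nu^2}\Big\rceil,\qquad
Q=\Big\lceil\frac{\log(5\Lambda)}\lambda\Big\rceil.
$$

Each of the five terms in Theorem 3 is then at most $\epsilon/5$. The number of oracle calls is

$$
TB(D+Q+3)=\widetilde O\Big(\frac{r^{2\gamma}}{\epsilon^2}\Big(1+\frac{\sigma^2r^{2\gamma}}{\epsilon^2}\Big)\Big).
$$

When $\kappa<2$, none of the chosen parameters depends on $r$. ∎
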